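# A Reduction from Consensus to Simulation Refinement of Broadcastsub

Claude

*Autonomous unpublished manuscript*

## Abstract

Broadcastsub specifies peer-to-peer publish/subscribe (pubsub) by letting a message reach all of its subscribers in one step. Kumar and Manolios proved that Floodsub is a simulation refinement of Broadcastsub, after adding a transition that delivers a message to an arbitrary set of peers. We determine what it takes to do without that transition when peers communicate asynchronously, may crash, and must answer their clients.

First, suppose a protocol's simulation holds in all executions and the protocol can always finish its pending work. Then it is already a consensus protocol: with causal histories attached to packets, each peer decides when its one operation returns.

Second, suppose peers can read their sets of seen messages, and consider failure detectors that have finite range or answer queries with delay. In every crash environment, such a detector permits a simulation refinement if and only if it solves consensus. Trace refinement needs exactly quorums. The equivalence with consensus extends to every deterministic object whose responses depend on its state. This identifies the weakest of these detectors for strong linearizability. The restriction on detectors cannot be removed from the general theorem.

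## 1 Introduction

A peer-to-peer (P2P) pubsub system carries each published message to the peers that subscribe to its topic. Protocols such as Floodsub and Gossipsub do this hop by hop, while subscriptions change and peers disappear. A client would rather see one atomic step. Refinement is the usual way to justify that view.

Kumar and Manolios [17] proposed such an atomic specification, *Broadcastsub*. As their notion of correctness they chose simulation refinement, which is proved by local reasoning and preserves ACTL\*∖X properties. They met an obstacle: under churn, the peers that a flood reaches need not be the subscribers at any one instant. They therefore added a transition, `broadcast-partial`, that may choose its receivers freely. The resulting specification no longer promises that a subscriber receives anything.

Could a better protocol keep the promise? For trace refinement, quorums are enough. Simulation asks for more. When an operation returns, its order relative to concurrent operations must be fixed in every possible future. This looks weaker than agreement, because no peer is required to learn the order. We show that it forces consensus.

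Our setting is the standard asynchronous message-passing model. Unlike the model of [17], it has peers that leave by crashing, operations with separate calls and returns, and a progress requirement. The theorem of [17] is unaffected. Our results limit how far it can be strengthened.

We make the following contributions.

1. A simulation refinement of Broadcastsub that holds in all executions, and can always finish its work, solves binary consensus with no additional packets or rounds. The same is true of a multi-writer register. Round lower bounds for consensus therefore apply to both (Theorem 1, Corollary 2).
2. Among failure detectors with finite range or delayed answers, simulation refinement is possible exactly when consensus is. This holds in every crash environment, for Broadcastsub with reads and for every nontrivial deterministic object (Theorem 3). Trace refinement of Broadcastsub with reads needs exactly quorums (Theorem 4).
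3. For the same detectors, leader election remains necessary if reads are removed. It also remains necessary if reads are kept and partial broadcasts are forbidden only in a static network (Theorem 5).
4. Theorem 3 fails for detectors that have infinite range and answer instantaneously (Theorem 6).

For objects, simulation refinement corresponds to *strong linearizability* [6, 15]. This was known to be impossible for registers in purely asynchronous networks with crashes [7, 10]. To our knowledge, neither a reduction from consensus nor a weakest failure detector was known in this setting. The proofs below have not been mechanized.

**Paper Outline.** Section 2 defines the models. Section 3 defines correctness and states the theorems, and Section 4 proves them. Section 5 reviews earlier work, and Section 6 lists open questions.

## 2 Model Descriptions

We describe the specifications first and the protocols second. The set of peers is Π = {1, …, n}, where n ≥ 2.

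### 2.1 Broadcastsub and Other Services

A *service* is a deterministic state machine with an initial state and countably many operations. Applying an operation at a peer changes the state, gives a response, and creates finitely many *notifications* addressed to peers. An *object* is a service that creates no notifications and ignores the identity of the caller.

In the service **Broadcastsub**, each peer has a set `subs` of topics and a set `seen` of messages. Initially every `seen` is empty and all peers subscribe to some common topic x₀.

```
subscribe(x)     add x to the caller's subs; respond ok
unsubscribe(x)   remove x from the caller's subs; respond ok
publish(x,v)     form a message m from x, v, the caller and a sequence number;
                 for the caller and each current subscriber of x,
                 add m to seen and create a notification of m; respond ok
read             respond with the caller's seen
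```

**Broadcastsub⁻** omits `read`, leaving the usual pubsub interface. The **flag** is the object with operations `set` and `test`, where `test` responds 1 if `set` has been applied and 0 otherwise. A multi-writer register, a max-register or a counter can each be used as a flag.

A service is *communicating* if, for all distinct peers s and t, there are a finite sequence of operations w(s,t) and an operation b(s,t) with this property: the response to b(s,t) at t after s applies w(s,t) differs from the response in the initial state.

Broadcastsub is communicating, by a publish on x₀ followed by a read. An object is communicating unless each operation gives the same response in all reachable states. In that trivial case, peers can answer locally.

The *atomic system* of a service records the service state, a status for each peer (initially idle), and a pool of notifications (initially empty). It has these transitions.

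```
call(p,o)      p goes from idle to called(o)
effect(p)      p goes from called(o) to done(r): o is applied at p with
               response r, and its notifications enter the pool
return(p,r)    p goes from done(r) to idle
deliver(p,m)   a notification of m for p leaves the pool
skip           nothing changes
```

Its paths from the initial state are *abstract runs*. Calls, returns and deliveries are *visible*. A state is *quiescent* if all peers are idle and the pool is empty.

### 2.2 Protocols

A *protocol* gives each peer a deterministic automaton. In a *step* (p, i, d), peer p consumes an input i and a *hint* d. The input is one of:

- a packet in transit to p;
- a call, if p has no unanswered call;
- the empty input ⊥.

The hint stands for a coin, a timer or a failure detector value. The peer changes state, sends finitely many packets to any peers, and may issue outputs such as returns and deliveries. Packets are named by their sender and a sequence number.

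A *configuration* consists of the local states and the packets in transit. An *execution* is a sequence of steps applicable in turn from the initial configuration, with arbitrary hints.

### 2.3 Failure Detectors

We follow [11]. A *failure pattern* F assigns crash times to some of the peers. The others, of which there is at least one, are *correct*. An *environment* is a set of failure patterns. A *detector* D assigns to each F a nonempty set of *histories* H, where H(p,τ) is the value shown to p at time τ ∈ ℕ.

A *run* for (F,H) is an execution with strictly increasing times attached to its steps. Peers step only before they crash, and hints come from H in one of two ways.

- With *instantaneous queries*, a step of p at time τ has hint H(p,τ).
- With *delayed queries*, it has hint H(p,τ′) for some τ′ ≤ τ later than p's previous step. The run does not record τ′.

A delayed query is thus sent in one step and answered in the next. A run is *fair* if every correct peer takes infinitely many steps and receives every packet sent to it.

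> **Assumption (Q).** Either queries are delayed, or they are instantaneous and D has finite range.

Two detectors with finite range matter here. The *leader* detector Ω eventually shows the same correct peer to all correct peers, forever. The *quorum* detector Σ shows sets of peers. Any two sets it shows, at any peers and times, intersect, and eventually those shown to correct peers contain only correct peers. We say that D *yields* D′ if some protocol using D maintains variables that form a history of D′ in every fair run.

In *consensus*, peers propose and decide values. No two peers decide differently, and a decided value must have been proposed. In a fair run where all correct peers propose, they all decide.

We use three known facts.

- In every environment, Ω and Σ together solve consensus [13].
- In every environment, Σ implements linearizable registers [13], and hence linearizable snapshots [1], such that all operations of correct peers return.
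- If a majority of the peers is always correct, Σ can be implemented without a detector [13].

## 3 Correctness and the Refinement Theorems

A simulation extends the abstract run as the concrete one grows, and never revises it. This is the only feature of simulation that we need.

A *matching* is a map φ from finite executions, or finite runs, to finite abstract runs such that:

1. α and φ(α) have the same sequence of visible events;
2. if α is a prefix of β, then φ(α) is a prefix of φ(β).

Any simulation that preserves visible events induces a matching, with or without stuttering and history variables.

A protocol that never answers has a matching, so we also need progress. A protocol is an *unconditional simulation refinement* if it has a matching φ on all finite executions, and every finite execution has a finite extension β, with no new calls, such that φ(β) ends in a quiescent state. Finishing need only be possible.

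**Theorem 1.** *Let P be an unconditional simulation refinement of Broadcastsub⁻, or of the flag. Let each peer make at most one call, chosen by its input bit:*

| Input | Broadcastsub⁻ | Flag |
|---|---|---|
| 1 | `publish` on x₀ | `set` |
| 0 | `unsubscribe` from x₀ | `test` |

*Attach to each packet the causal past of the step that sends it. Then each peer can decide a bit in the step in which its call returns. In every execution, all decisions are equal and are the input of a peer that has called.*

Any assumption that makes P's calls return therefore makes this consensus protocol terminate at the same moments. Only the size of the packets grows.

**Corollary 2.** *Run such a protocol in synchronous rounds, with one call per peer made at the start and at most f crashes. A crashing peer's last packets may stay undelivered.*

*(a) If P is deterministic and f ≤ n − 2, then in the worst case some call takes at least f + 1 rounds.*

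*(b) If the hints are private coins and f = Θ(n), then for some inputs an adaptive adversary with full information forces Ω(√(n/log n)) expected rounds before all surviving peers return.*

By contrast, a linearizable flag takes at most two round trips when f < n/2 [3].

Theorem 1 leaves open the case of a protocol whose simulation depends on guarantees about its hints. To cover it, fix an environment and a detector D. An abstract run is *complete* for F if every call of a correct peer returns and every notification for a correct peer is delivered. The following definitions quantify over all F in the environment and all H ∈ D(F).

- P is a *trace refinement* if every fair run has the same sequence of visible events as some complete abstract run.
- P is a *simulation refinement* if the finite runs for (F,H) have a matching whose limit along every fair run is complete.

Simulation refinement implies trace refinement. The matching may depend on all of F and H, including their future, which only strengthens our lower bounds.

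**Theorem 3.** *Assume (Q). For every environment and every communicating service S, the following are equivalent:*

*(a) some protocol using D is a simulation refinement of S;*

*(b) D yields Ω and Σ;*

*(c) consensus is solvable using D.*

**Theorem 4.** *In every environment, some protocol using D is a trace refinement of Broadcastsub if and only if D yields Σ.*

Kumar and Manolios expect partial broadcasts to become full ones in a static network. Let *stabilizing Broadcastsub* promise only that much. It keeps `read`, and a publish may take effect at any set of peers, with one exception. The publish must be exact if it was called after the last crash and no `subscribe` or `unsubscribe` has been called so far.

**Theorem 5.** *Assume (Q). In every environment, if some protocol using D is a simulation refinement of Broadcastsub⁻ or of stabilizing Broadcastsub, then D yields Ω. If a majority is always correct, each of these refinements exists if and only if consensus is solvable using D.*

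**Theorem 6.** *Let n = 3, allow at most one crash, and let queries be instantaneous. Some detector with infinite range permits a simulation refinement of the flag but does not solve consensus.*

Our necessity proofs use only runs with finitely many calls. For objects, they therefore apply to lock-free implementations as well as wait-free ones.

## 4 Proof Organization

The proofs fall into four stages.

- **The direct reduction** (Section 4.1) shows that a peer's causal past determines the kind of the first abstract operation.
- **Necessity** (Sections 4.2–4.5) isolates a race between two peers and uses simulated races to elect a leader. It also extracts quorums.
- **Sufficiency** (Section 4.6) gives the implementations and completes Theorems 3–5.
- **The role of (Q)** (Section 4.7) is shown by a counterexample.

### 4.1 Deciding from the Causal Past

The *causal past* of a step [18] is the least set that contains the step and is closed under taking earlier steps of the same peer and the sending steps of received packets.

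*Proof of Theorem 1.* Consider only executions with the prescribed calls. If a finite execution α contains a return, then φ(α) contains an effect. Let first(α) be the input of the peer whose effect comes first. Extending α does not change first(α).

If φ(α) ends in a quiescent state, its visible events determine first(α), regardless of their order. For the flag, first(α) = 0 exactly when some test returned 0. For Broadcastsub⁻, first(α) = 0 exactly when some peer that unsubscribed has no delivery. Indeed, a publish that comes first notifies every peer, while a peer whose unsubscribe comes first is never notified.

Call an execution α′ a *reordering* of α if each peer takes the same steps in the same order in both. They end in the same configuration and have the same visible events up to order. We claim that first(α) = first(α′).

Choose ρ without calls such that φ(αρ) ends in a quiescent state. Then choose ρ′ without calls such that φ(α′ρρ′) does. A quiescent state enables only calls and skips, so φ(αρρ′) also ends in a quiescent state. The executions αρρ′ and α′ρρ′ have the same visible events up to order. Hence

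first(α) = first(αρρ′) = first(α′ρρ′) = first(α′).

When its call returns, a peer lists the causal past of the current step in an order consistent with causality. This list is an execution π containing a return. The peer decides first(π), which is computable whenever φ is.

Let α be any finite prefix of the actual execution that contains this step. Then π, followed by the remaining steps of α in their original order, is a reordering of α. So first(π) = first(α). All decisions therefore agree, and they equal the input of a peer that called. ∎

*Proof of Corollary 2.* Every finite prefix of a synchronous computation is an execution, so Theorem 1 applies. Deterministic synchronous consensus needs f + 1 rounds when f ≤ n − 2 [2]. Against the stated adversary, randomized synchronous consensus needs Ω(√(n/log n)) expected rounds when f = Θ(n) [8]. ∎

### 4.2 Races

A *race* between distinct peers s and t is a protocol, run by all peers, with the following interface. Each of the *racers* s and t may receive one call `start` and later output `finish`. Peer t may also output `signal`. A run is *full* if it is fair and both racers start.

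For every (F,H), we require:

**(R1)** In every fair run, each correct racer that starts also finishes.

If s and t are both correct, we also require a time T such that, among runs whose steps all occur after T:

**(R2)** A full run contains `signal` if s finishes before t starts. It does not if t finishes before s starts.

**(R3)** If a finite run contains a `finish`, then either all of its full extensions contain `signal` or none does.

Condition (R3) is the ACTL∖X formula AG(finished → (AF signalled ∨ AG ¬signalled)), with paths ranging over full runs. It is the only branching-time property that leader election will use.

**Lemma 7.** *A simulation refinement P of a communicating service, of Broadcastsub⁻, or of stabilizing Broadcastsub gives a race for every pair of distinct peers.*

*Proof.* For a communicating service, s performs w(s,t) and t performs b(s,t). A racer's `start` is its first call, and it finishes when its last call returns. Between calls, s sends itself a packet whose receipt acts as the next call. Steps of the race thus correspond one for one to steps of P. Peer t signals if its response differs from the response in the initial state.

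Completeness gives (R1), and the order of effects gives (R2). For (R3), let α contain a `finish`. If t has finished, its response is known. If s has finished, φ(α) contains all the effects of w(s,t). Then either the effect of b(s,t) is also in φ(α), or it follows all of w(s,t) in every full extension. In both cases its response is fixed.

For Broadcastsub⁻, s publishes on x₀, while t unsubscribes from x₀ and signals upon any delivery. Completeness again gives (R1). When both racers are correct, a full run contains `signal` exactly when the publish takes effect first. This gives (R2). Once either call has returned, φ(α) contains the first effect, which gives (R3).

For stabilizing Broadcastsub, use the race between publish and read, and take T later than all crashes. Runs after T then permit no partial broadcast, so the first argument applies. ∎

### 4.3 Samples and Schedules

We use the sample graph of [11]. In its k-th step, with hint d, peer p creates a *sample* named (p,k) with value d. It places this sample above every sample it held at the end of its previous step. It then merges any graph it has received and sends its graph to all peers. Write g ≺ h if h is above g. This relation is transitive.

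Fix a fair run of this procedure for (F,H). Let C be the set of correct peers, and let G be the union of the graphs they ever hold. For a sample g, let τ(g) be the time at which its value was taken from H. The construction gives three properties.

- If g ≺ h, then τ(g) < τ(h). Also, τ(g) precedes any crash of g's peer.
- Every correct peer eventually holds each finite part of G.
- Above any finite set of samples in G, every correct peer has samples with arbitrarily large times.

A *schedule* of a protocol is an execution whose steps take their peers and hints from a chain g₁ ≺ g₂ ≺ ⋯ of samples. With step times τ(g₁), τ(g₂), …, it is a run for (F,H), under either kind of query. Schedules are finite and use samples in G unless stated otherwise.

Every schedule extends to an infinite fair schedule whose new samples belong to correct peers and lie above any given sample. To build one, cycle through C, giving each peer its oldest packet, or ⊥ if it has none. Calls by correct peers can be inserted whenever they are available.

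### 4.4 Live Sets

Assume (Q), and fix a race for every pair of distinct peers. A *challenge* consists of one of these races, a schedule X of it, and a sample g above all samples of X.

A nonempty set Z ⊆ Π *answers* the challenge if there is a schedule XW such that:

- all samples of W lie above g;
- the peers that step in W are exactly the members of Z;
- every racer in Z has finished in XW.

Call Z *live* if it answers every challenge.

**Lemma 8.** *C is live, and every live set is contained in C.*

*Proof.* Given a challenge, extend X fairly above g, starting any correct racer that has not started. By (R1), a long enough prefix is an answer by C. For the second claim, take X empty and τ(g) later than all crashes. Only correct peers have samples above g. ∎

The next lemma is the core of the argument.

**Lemma 9.** *For any distinct s, t ∈ C, some peer belongs to every live set that contains s or t.*

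*Proof.* Suppose not. Then for each peer q there is a live set Z_q that omits q and contains s or t. We will construct a full run of the race between s and t in which nobody finishes.

Choose a sample g₀ with τ(g₀) later than T and all crashes. If queries are instantaneous, use the finite range of D to choose g₀ so late that every value shown to a correct peer after τ(g₀) is shown to that peer infinitely often. From now on we use only samples above g₀. They all belong to correct peers.

Call a schedule *settled* if it contains a `finish`. By (R3), it has an *outcome*: 1 if its full extensions contain `signal`, and 0 otherwise. Its extensions have the same outcome.

Let V(X) be the set of outcomes of the settled schedules extending X. By (R1), this set is nonempty. Call X *bivalent* if V(X) = {0,1}. A settled schedule is not bivalent. The empty schedule is bivalent, since we can start either racer alone, run fairly until it finishes, and apply (R2).

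**Step 1: erasing a step.** *Let XeW and XW be schedules, where e is a step of q and W has no step of q. If XW is settled, then XeW is settled with the same outcome.*

Since XW is a schedule, W receives no packet sent by e. So W behaves identically in both schedules, and XeW is settled. Moreover, e is applicable after XW, and XWe ends in the same configuration as XeW.

Extend XeW to a full schedule XeWρ, leaving an unused time between the end of XeW and the start of ρ. We show that the execution XWeρ can be given times that make it a run extending the run XW.

- With delayed queries, move e to the unused time. Its hint was shown to q after q's last step in X, and q takes no step in W. So the hint is still a legal answer. All other steps keep their times.
- With instantaneous queries, every hint in eρ is shown to its peer infinitely often. Give these steps increasing times after XW at which their hints are shown.

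The resulting run is full and has the same outputs as XeWρ. Hence XW and XeW have the same outcome.

**Step 2: common outcomes.**

*(i) If XU and XU′ are schedules and all steps of U and U′ belong to one peer q, then V(XU) ∩ V(XU′) ≠ ∅.*

Choose g above all their samples, and let W be an answer of Z_q to the challenge (X,g). Then XW is settled, and W has no step of q. For every prefix U₀ of U, the sequence XU₀W is a schedule. Apply Step 1 to insert the steps of U one at a time. This shows that XUW has the outcome of XW. The same holds for XU′W.

*(ii) If Xe and Xe′e are schedules and e′ and e are steps of different peers, then V(Xe) ∩ V(Xe′e) ≠ ∅.*

Let q take e′. Let W be an answer of Z_q to a challenge with schedule Xe. Then XeW is settled and Xe′eW is a schedule. Step 1, applied to e′, shows that they have the same outcome.

**Step 3: staying bivalent.** *Let N be bivalent, let p ∈ C, and let i be an input available to p after N. Some bivalent extension of N contains a further step of p with input i.*

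Suppose not. Let 𝒳 be the set of extensions of N that add no such step, including N itself. For X ∈ 𝒳, the input i is still available to p. So any sample of p above X gives a step e with input i, and V(Xe) is a singleton. By (i), its element does not depend on the sample. Call it v(X).

Let X and Xe′ lie in 𝒳, and choose e with its sample above that of e′. If e′ is a step of p, apply (i) with U = e and U′ = e′e. Otherwise apply (ii). In both cases v(Xe′) = v(X). Thus v is constant on 𝒳.

Now let M be a settled extension of N. If M ∈ 𝒳, its outcome is that of Me for such a step e, namely v(M). Otherwise M extends some Xe as above, and its outcome is v(X). Hence V(N) = {v(N)}, a contradiction.

**Step 4: a run that never finishes.** Begin with the empty schedule. Use Step 3 to start both racers. Then cycle through C forever, using Step 3 to give each peer its oldest packet, or ⊥. The limit is a full run with no settled prefix. This contradicts (R1). ∎

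**Lemma 10.** *Some peer belongs to every live set. Every such peer is correct.*

*Proof.* For p ∈ C, let K_p be the intersection of the live sets containing p. By Lemma 8, p ∈ K_p ⊆ C. If q ∈ K_p, then every live set containing p contains q, so K_q ⊆ K_p.

Choose t ∈ C with K_t minimal under inclusion. Every q ∈ K_t then has K_q = K_t, and so t ∈ K_q.

Let Z be live and pick s ∈ Z, which is correct by Lemma 8. If s ≠ t, Lemma 9 gives q ∈ K_s ∩ K_t. Then t ∈ K_q ⊆ K_s ⊆ Z. So t belongs to every live set. The second claim holds because C is live. ∎

### 4.5 Extracting a Leader and Quorums

**Lemma 11.** *Under (Q), if every pair of distinct peers has a race, then D yields Ω.*

*Proof.* Fix an enumeration of all possible descriptions of challenges, written with the names of samples and packets.

For each nonempty Z, a peer computes an index c(Z) from its current graph. It is the least index of a challenge in that graph which Z does not answer within that graph, or ∞ if there is none. A finite graph has finitely many schedules of each race, so this is a finite computation. The peer outputs the q that minimizes

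m(q) = max { c(Z) : Z ≠ ∅ and q ∉ Z },

breaking ties by peer number.

Being a challenge and having an answer are both witnessed by finite parts of G. Hence, at each correct peer, c(Z) tends to ∞ if Z is live. If Z is not live, c(Z) eventually equals the least index of a challenge that Z does not answer in G.

So if q belongs to every live set, m(q) eventually takes the same finite value at all correct peers. Otherwise m(q) tends to ∞. By Lemma 10, all correct peers eventually output the same correct peer forever. ∎

The next lemma adapts the known argument for registers [9, 13].

**Lemma 12.** *If a protocol P using D is a trace refinement of a communicating service, then D yields Σ.*

*Proof.* Peer p initially outputs Π and works in rounds. Let g be its latest sample at the start of a round. For every q ≠ p, it waits until its graph contains two schedules of P above g, each starting from the initial configuration.

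- In the first, the only calls are w(p,q) by p, and they all return.
- In the second, the only call is b(q,p) by p, and it returns. Its samples lie above those of the first.

Peer p then outputs the set of all peers that step in these schedules. This set contains p.

If p is correct, fair extension and completeness show that every round ends. Once τ(g) is later than all crashes, the outputs contain only correct peers.

Suppose that outputs of p and q are disjoint. Then p ≠ q. By symmetry, assume that p's schedule for w(p,q) ends no later than q's schedule for w(q,p). It then ends before q's schedule for b(p,q) begins.

The schedules for w(p,q) and b(p,q) involve disjoint sets of peers, so their concatenation is a run. In it, w(p,q) returns before b(p,q) is called. Yet q gets the same response as when b(p,q) is the only call. Both runs extend to fair runs, so trace refinement requires the two responses to differ. This is a contradiction. ∎

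### 4.6 Implementations

*Proof of Theorem 3.* Lemmas 7, 11 and 12 give (a) ⇒ (b). The implication (b) ⇒ (c) is from [13].

For (c) ⇒ (a), we use a replicated log as in [12]. Each call gets a unique name and is sent to all peers in the step in which it is made. Suppose a peer's log has k − 1 entries and it knows of calls missing from the log. It proposes the one it learned earliest to the k-th instance of consensus, and appends the decision. Peers buffer packets for instances they have not started and keep running all those they have. Each peer applies its log to a local copy of the service, and issues its own returns and deliveries from that copy.

By induction on k, if any peer starts instance k, then all correct peers start it and decide. By agreement, all logs are prefixes of one sequence of distinct calls.

Every call c enters this sequence. Otherwise the correct peers, which all learn c, would run infinitely many instances. Each would decide a different call, learned by its proposer before that proposer learned c or crashed. There are only finitely many such calls.

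Let a call take effect in the step in which some peer first appends it. This depends only on the run so far, follows the call, and precedes its return and deliveries. It therefore defines a matching. Correct peers apply the whole sequence, so the limit is complete. ∎

*Proof of Theorem 4.* Necessity is Lemma 12.

For sufficiency, use Σ to implement a linearizable snapshot in which each peer's component is the set of messages it has published. A publish updates this component. Every other operation performs a scan. A peer also scans between operations, and repeatedly while idle.

After each scan, the peer examines the messages that are new since its previous scan. It adds to `seen`, and delivers, those that it published or whose topic is in `subs`. Only then does it change `subs` or answer a read.

Let each operation take effect at the linearization point of its update or scan. A peer's abstract subscriptions are constant between its consecutive scans. So the `seen` it computes from a scan equals its abstract `seen` at that scan. Correct peers finish all operations and scan infinitely often, so the abstract run is complete. ∎

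*Proof of Theorem 5.* Lemmas 7 and 11 give Ω. With a correct majority, Σ is available, so consensus is solvable. Conversely, consensus gives a simulation refinement of Broadcastsub by Theorem 3, and this refines both weaker specifications. ∎

### 4.7 Why Assumption (Q) Is Needed

We used (Q) only to postpone a step in Step 1 of Lemma 9. An instantaneous query of a growing counter cannot be postponed, and a protocol can use such a counter as a lease.

*Proof of Theorem 6.* The detector shows all peers the same vector (beat₁, beat₂, beat₃) of natural numbers. Each coordinate is nondecreasing in time, and beat_q is unbounded exactly when q is correct.

**The detector does not solve consensus.** Suppose that a protocol A solves consensus with it. With at most one crash, three peers can implement a linearizable snapshot without a detector. Let each peer repeatedly increment its component, choose its oldest available input for A (or ⊥), scan, and take a step of A with the scan as hint.

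Order the steps of A by the linearization points of their scans. Packets are sent before they are received, and the hints are nondecreasing. A coordinate is unbounded exactly when its peer is correct. This is therefore a fair run of A for a legal history. We have solved consensus with one crash and no detector, contradicting [14].

**A flag with one tester.** For each peer t, we build a flag L_t that all peers may set but only t may test. Call the other peers ℓ and u. Peer t numbers its tests 1, 2, … and keeps a bit `known`, initially 0. Peer ℓ keeps a number j, initially 0. Replies are tagged so that stale ones can be ignored.

- A set sends requests to t and ℓ, and returns when either acknowledges.
- Peer t handles a request as soon as it has no test in progress. It sets `known` to 1 and acknowledges.
- On its first request, ℓ *freezes* j and sends it to u. When u confirms, ℓ notes beat_ℓ and waits to see a larger value. It is then *done*, and acknowledges all past and future requests.

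Test number i returns 1 at once if `known` is 1. Otherwise t runs the following two procedures in parallel. It returns in the step in which it first gets a result, and stores that result in `known`.

- It asks ℓ. If j is frozen, ℓ replies 1. Otherwise ℓ sets j to max(j,i) and replies 0.
- It notes beat_ℓ and asks u. If u has received j, the result is 0 when i ≤ j and 1 otherwise. If u has not, the result is 0, provided that beat_ℓ is unchanged in the step that receives the reply. If it has changed, t tries again.

A test by a correct t returns. Either ℓ is correct, or u is correct and beat_ℓ eventually stops changing. A set by a correct peer also returns. Either t is correct, or ℓ and u are both correct and beat_ℓ keeps growing.

The *commit point* is the first moment at which `known` becomes 1 or ℓ becomes done. Tests that return before it return 0 and take effect on return. At the commit point some set has been called and none has returned. Let one such set take effect there.

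If the commit point is due to `known`, then the test that caused it, if any, and all later tests return 1.

Suppose instead that it is due to ℓ. A test in progress with i ≤ j can only get result 0, so let it take effect just before the set. Every other current or future test has i > j. Such a test cannot get 0 from ℓ, or from a reply of u that contains j. A reply of u without j was sent before u confirmed. In that case t noted beat_ℓ before ℓ did, and the value has since grown. So these tests can only return 1.

All remaining operations take effect on return. These choices depend only on the past, so they define a matching.

**The full flag.** A set sets L₁, L₂ and L₃. A test at t first tests L_t. If the result is 0, it returns 0. Otherwise it sets all three flags and returns 1.

Consider the moment when the last of the three flags becomes set. Some outer set has been called and none has returned, so let one take effect then. An outer test that gets 0 takes effect with its inner test, which is earlier. All other operations take effect on return, which is later. This is again a matching, and all calls of correct peers return. ∎

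## 5 Related Work

Broadcastsub, the partial broadcast, and the question of what happens in a static network are due to Kumar and Manolios [17]. Our race between a publish and an unsubscribe comes from the example with which they motivate partial broadcasts.

Golab, Higham and Woelfel [15] introduced strong linearizability and observed that universal constructions from consensus satisfy it. Attiya and Enea [6] related it to forward simulation.

The closest earlier results are two impossibility theorems for purely asynchronous message passing. Attiya, Enea and Welch [7] ruled out fault-tolerant strongly linearizable multi-writer registers, max-registers, counters and snapshots. Chan, Hadzilacos, Hu and Toueg [10] ruled out even a flag with one setter, one tester and one crash. Their proof contains the observation behind (R3), that a returned operation fixes the outcome. Our results determine which failure information removes these impossibilities under (Q), and they add round lower bounds.

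In shared memory, Attiya, Castañeda and Enea [4] derive agreement from strongly linearizable queues and stacks built on readable base objects. Like Theorem 1, their reduction looks inside the implementation. Their later work [5] isolates forms of agreement, weaker than consensus, that strong linearizability entails. Theorem 1 shows that in message passing even a flag gives full binary consensus. The reordering argument it uses is classical [18], and Nataf and Moses [19] apply it to linearizable registers.

The sample graph is from Chandra, Hadzilacos and Toueg [11]. Steps 3 and 4 of Lemma 9 follow the bivalence method of Fischer, Lynch and Paterson [14]. The extraction in [11] relies on every correct peer deciding. In a race, only one peer observes the outcome, and it may never observe outcome 0. Live sets and the erasure step handle this difference.

Delporte-Gallet, Fauconnier and Guerraoui [13] showed that linearizable registers need exactly Σ, while objects that solve consensus for two processes need exactly Σ and Ω. They also pass from pairs of processes to a global leader, as we do in Lemma 10. Under (Q), Theorem 3 shows that their two levels merge when traces are replaced by simulations. Our delayed queries are in the spirit of the query and response treatment of detectors by Jayanti and Toueg [16].

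## 6 Conclusions and Future Work

The obstacle that led to `broadcast-partial` is not peculiar to Floodsub. An unconditional simulation refinement of exact Broadcastsub is a consensus protocol. Under (Q), a simulation refinement of Broadcastsub with reads needs exactly the failure information that consensus needs, and so does one of any nontrivial deterministic object. In these models, a refinement chain for a protocol that does not solve consensus must start from a weaker specification or use a weaker notion of refinement. Theorem 4 shows that trace refinement is one such notion.

Two cases remain open. We have not determined the weakest detector for Broadcastsub⁻ when a majority may crash. Nor have we characterized the detectors outside (Q) that permit simulation refinement. It would also be useful to find the strongest pubsub specification that can be simulated with quorums alone, and to mechanize Theorem 1 in ACL2s.
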